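# How Small Can the Lookup Table Be? Bounds for the Single-Input Continuous Time Constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nearest-neighbor lookup tables for the continuous time linear quadratic regulator with $n$ states and one bounded input are studied. A table is applied with a freely chosen sampling period until the linear regulator takes over, and its cost must be within $\varepsilon$ of optimal. A table that stores optimal controls at points of a fixed compact set needs order $\varepsilon^{-(n+1)/4}$ entries, under a curvature condition that is verified for examples in every dimension $n\ge2$. This order is attained on compact sets of initial states whose optimal trajectories cross the saturation boundary transversally. If other control values may be stored, then for every $\eta>0$, $O(\varepsilon^{-4-\eta})$ entries suffice on any compact set of feasible states, and $O(\varepsilon^{-5/2-\eta})$ suffice if the plant has a real eigenvalue. These exponents do not depend on $n$, although the constants do. The lower bound returns if measurement errors of order $\sqrt\varepsilon$ must be tolerated.**

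## I. Introduction

In discrete time, the constrained linear quadratic regulator has a piecewise affine optimal feedback, which can be stored exactly; see Bemporad, Morari, Dua and Pistikopoulos [1]. In continuous time even the boundaries of the critical regions can be curved; see Lamakani and Pistikopoulos [8]. Goebel and Subbotin [7] proposed to tabulate the continuous time feedback. They integrate the Hamiltonian system backwards, store the resulting points, and apply the optimal control of the stored state closest to the current one. For the double integrator they observed that a table a hundred times smaller performs about as well. They give no bounds on the size.

Here we determine how far such a table can be reduced, for problems with one input. The Lipschitz continuity established in [7] implies that a uniform grid of $O(\varepsilon^{-n/2})$ points has excess cost at most $\varepsilon$. Under a transversality condition that holds for almost every initial state, we lower this to $O(\varepsilon^{-(n+1)/4})$ by placing points along gradient curves of the feedback. Under a curvature condition, we show that no placement in a fixed compact set does better.

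The obstacle turns out to be that the stored controls are optimal. With the same nearest-neighbor rule and other stored values, $O(\varepsilon^{-4-\eta})$ entries suffice in every dimension. Such a table writes the state of a finite automaton into the low-order digits of one coordinate of the plant, and the closed loop computes its own control.

Upper bounds for nearest-point approximations of predictive controllers, based on Lipschitz continuity, were given by Canale, Fagiano and Milanese [2]. Li and You [9] give sufficient sizes for ReLU networks. The closest result to our exponent is due to Davydov [4], and was extended by Davydov, Kozynenko and Skorokhodov [5]: piecewise constants on $K$ convex cells approximate smooth functions with order $K^{-2/(n+1)}$, and in general no better. The use of cells that are thin in the gradient direction comes from that work. Its lower bound does not settle the control question, because a closed loop may confine itself to a very small set of states. Theorem 3.3 shows that the corresponding bound is in fact false for arbitrary tables in high dimension.

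Signalling through the plant goes back to Witsenhausen [14], and computing in the digits of a dynamical system to Moore [10]; see also Sahai and Mitter [12]. We know of no earlier sharp bound on the table size in terms of closed-loop cost, and of no earlier nearest-neighbor table whose exponent is independent of $n$. The latter construction needs fast sampling and has large constants, so it is not a practical design. Multiple inputs and state constraints are not treated.

## II. Preliminaries and the Excess Cost

The problem is to minimize

$$\frac12\int_0^\infty x^TQx+u^2\,dt\quad\text{subject to}\quad \dot x=Ax+bu,\quad |u|\le1,\quad x(0)=x_0\in\mathbb R^n. \tag{1}$$

**Assumption 2.1:** (standing assumption) *We have $n\ge2$, $Q$ is symmetric and positive semidefinite, $(A,b)$ is controllable, and $(A,Q)$ is observable.*

Let $V$ be the value function, $\sigma$ the saturation onto $[-1,1]$, and $\rho(q)=\max_{|u|\le1}(qu-u^2/2)$, so that $\rho'=\sigma$. We use the following facts from [7].

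The function $V$ is convex with compact sublevel sets, and $\nabla V$ is locally Lipschitz on the open set $\operatorname{dom}V$. Every trajectory of finite cost tends to $0$. The optimal feedback is

$$u^*(x)=\sigma(g(x)),\qquad g(x)=-b^T\nabla V(x),$$

and $\nabla V(x)^TAx+\frac12x^TQx=\rho(g(x))$. One has $p_0=-\nabla V(x_0)$ if and only if the solution of

$$\dot x=Ax+b\,\sigma(b^Tp),\qquad \dot p=-A^Tp+Qx \tag{2}$$

from $(x_0,p_0)$ tends to $(0,0)$. Let $P\succ0$ solve $A^TP+PA+Q=Pbb^TP$, and put $F=-b^TP$. On the invariant ellipsoid $N=\{x^TPx\le(b^TPb)^{-1}\}$ we have $u^*(x)=Fx$ and $V(x)=\frac12x^TPx$.

We write $\Phi_t$ for the optimal flow. It is uniformly bi-Lipschitz on compact subsets of $\operatorname{dom}V$ for bounded $t\ge0$. Throughout, $X\subset\operatorname{dom}V$ is a compact set of initial states, and $\Gamma$ is the compact set $\{0\}\cup\bigcup_{t\ge0}\Phi_t(X)$. Positive constants $c,C$ may change from line to line. They never depend on the table, the sampling period, or the small parameters $\varepsilon$ and $h$.

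A *table* of size $K$ consists of distinct *sites* $s_1,\dots,s_K\in\mathbb R^n$ and *values* $v_1,\dots,v_K\in[-1,1]$. Let $s(y)$ be the site nearest to $y$ in the Euclidean norm, with ties broken by index, and let $\mu(y)$ be its value. The table is *exact* if $v_i=u^*(s_i)$ for all $i$. The tables of [7] are exact, and for a bounded integration time their sites lie in a compact subset of $\operatorname{dom}V$.

A table is run with a sampling period $\tau$. If $x(k\tau)\in N$, the linear feedback takes over permanently. Otherwise the input $\mu(x(k\tau)+\Delta_k)$ is held for one period, where $\Delta_k$ is a measurement error. The table is *$(\varepsilon,\lambda)$-optimal on $X$* if, for some $\tau>0$, the cost is at most $V(x_0)+\varepsilon$ for all $x_0\in X$ and all errors with $|\Delta_k|\le\lambda$.

Define $D(q,u)=\rho(q)-qu+u^2/2$. Strong convexity in $u$ and the Lipschitz continuity of $\rho'$ give, for $|u|\le1$,

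$$D(q,u)\ge\tfrac12(u-\sigma(q))^2,\qquad D(q,\sigma(q'))\le\tfrac12(q-q')^2. \tag{3}$$

Differentiating $V$ along an admissible trajectory in $\operatorname{dom}V$ gives

$$\frac12\int_0^t (x^TQx+u^2)+V(x(t))-V(x_0)=\int_0^tD(g(x),u). \tag{4}$$

**Lemma 2.2:** (excess cost)

(a) *Fix $T$. If an admissible input has cost at most $V(x_0)+h^2$, with $x_0\in X$ and $h\le1$, then*

$$\max_{t\le T}|x(t)-\Phi_tx_0|\le Ch,\qquad\int_0^T|u(t)-u^*(\Phi_tx_0)|^2dt\le Ch^2.$$

(b) *Let $O\subset\operatorname{dom}V$ be a compact neighborhood of $\Gamma$, and choose $T\ge1$ with $\Phi_t(X)\subset\frac12N$ for $t\ge T-1$. Run a table from $X$ with $\tau\le1$. Suppose that $\int_0^tD(g(x),u)\le C'h^2$ for every $t\le T$ up to which the table is in use and the state stays in $O$. For fixed $C'$ and small $h$, the excess cost is at most $C'h^2$.*

*Proof:* In (a), the trajectory stays in $\{V\le\max_XV+1\}$, and the left side of (4) is at most $h^2$. By (3), $u-u^*(x)$ has $L^2$ norm $O(h)$. Gronwall's inequality gives both estimates. In (b), the same argument keeps $x(t)$ within $O(h)$ of $\Phi_tx_0$. So the state stays in $O$ and lies in $N$ at a sampling time no later than $T$. Apply (4) at the first such time. ∎

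For a state $x$ put $q(t)=g(\Phi_tx)=b^Tp(t)$. By (2), $q$, $\dot q$ and $\ddot q$ are continuous in $(t,x)$. A *contact* is a time $t\ge0$ with $|q(t)|=1$. The state is *regular* if $\dot q\ne0$ at every contact.

**Lemma 2.3:** (regular states)

(a) *If $x$ and $x+sb$ lie in $\operatorname{dom}V$ and $s\ge0$, then $g(x+sb)\le g(x)-s\,b^TPb$.*

(b) *The function $g$ is $C^1$ on any open set of states having finitely many contacts.*

(c) *The regular states form an open, forward invariant set of full measure in $\operatorname{dom}V$. On this set $\nabla g$ is locally Lipschitz, and $g$ is analytic where $|g|\ne1$.*

*Proof:* Completing the square, $V(x_0)-\frac12x_0^TPx_0$ is the minimum of $\frac12\int(u-Fx)^2$ over admissible processes of finite cost. It is therefore convex, which gives (a).

Choose $T$ with $\Phi_Tx_0\in\frac12N$. For $y$ near $\Phi_Tx_0$, integrate (2) backwards for time $T$ from $(y,-Py)$, obtaining $(x(y),p(y))$ with $p(y)=-\nabla V(x(y))$. If there are finitely many contacts, dominated convergence shows that this map is differentiable. Its derivative solves the linearization of (2), with $\sigma'(q)=1_{\{|q|<1\}}$.

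As an element of $L^1(0,T)$, this coefficient is continuous in $y$. It is Lipschitz in $y$ if $x_0$ is regular. If also $|g(x_0)|\ne1$, the contact times are analytic in $y$ by the implicit function theorem, and so is the map. Finally, $x(y)$ has the Lipschitz inverse $\Phi_T$, so its derivative is invertible. All the smoothness claims follow.

Openness and invariance are immediate. Let $Y$ be a compact set of nonregular states, and choose $T$ with $\Phi_T(Y)\subset\frac12N$. For small $r$, each trajectory from $Y$ spends time at least $c\sqrt r$ in $\{||g|-1|\le r\}$ before $T$. By (a), this set has measure $O(r)$ within any compact subset of $\operatorname{dom}V$. Fubini's theorem gives $\sqrt r\,|Y|\le Cr$, so $|Y|=0$. ∎

A regular state $x$ is *curved* if $|g(x)|<1$, $\dot q(0)\ne0$, and

$$\det\begin{bmatrix}\nabla^2g(x)&\nabla g(x)\\ \nabla g(x)^T&0\end{bmatrix}\ne0. \tag{5}$$

Condition (5) says that the level surface of the feedback has nonzero Gaussian curvature. In particular, curved states lie outside $N$. Examples are given in Section V.

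## III. Main Results

**Theorem 3.1:** (lower bound) *Suppose that the interior of $X$ contains a curved state. Fix a compact set $S\subset\operatorname{dom}V$ and $\lambda_0>0$. For small $\varepsilon$, a table has size*

$$K\ge c\,\varepsilon^{-(n+1)/4}$$

*in each of the following cases:*

(a) *it is exact, has its sites in $S$, and is $(\varepsilon,0)$-optimal on $X$;*

(b) *it is $(\varepsilon,\lambda_0\sqrt\varepsilon)$-optimal on $X$, with arbitrary sites and values.*

**Theorem 3.2:** (matching exact tables) *Suppose that every state in $X$ is regular. For small $\varepsilon$ there is an exact table of size at most $C\varepsilon^{-(n+1)/4}$ that is $(\varepsilon,c\sqrt\varepsilon)$-optimal on $X$. Its sites lie in a compact subset of $\operatorname{dom}V$ independent of $\varepsilon$.*

**Theorem 3.3:** (an exponent independent of dimension) *Let $X\subset\operatorname{dom}V$ be any compact set, and let $\eta>0$. For small $\varepsilon$ there is a table that is $(\varepsilon,\varepsilon^3)$-optimal on $X$, has its sites in a bounded set independent of $\varepsilon$, and has size*

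$$K\le\begin{cases}C\varepsilon^{-5/2-\eta}&\text{if $A$ has a real eigenvalue,}\\ C\varepsilon^{-4-\eta}&\text{in general.}\end{cases}$$

The last two theorems are proved in Section IV. For the first, we must pass from accuracy at the visited states to accuracy on a set of substantial volume. For exact tables convexity makes this possible, since $s(\cdot)$ is a subgradient of a convex function.

**Lemma 3.4:** (stability of the nearest site) *Let $\Omega$ be a ball, and let all sites satisfy $|s_i|\le R$. For $l>0$,*

$$\int_\Omega\max_{|y'-y|\le l}|s(y')-s(y)|\,dy\le Cl,$$

*where $C$ depends only on $n$, $R$ and $\Omega$.*

*Proof:* The function $\varphi(y)=\max_i(s_i^Ty-|s_i|^2/2)$ is convex and $R$-Lipschitz, and $s(y)\in\partial\varphi(y)$. Fix $y$ and put $\psi(z)=\varphi(y+z)-\varphi(y)-s(y)^Tz\ge0$. Then $s(y')-s(y)\in\partial\psi(y'-y)$. With $a=2\sqrt n\,l$, the ball of radius $2l$ lies in the convex hull of the points $\pm ae_i$. Hence, for $|y'-y|\le l$,

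$$l\,|s(y')-s(y)|\le\max_{|z|\le2l}\psi(z)\le\sum_{i=1}^n\big[\varphi(y+ae_i)-2\varphi(y)+\varphi(y-ae_i)\big].$$

The integral of the $i$th term over any segment parallel to $e_i$ telescopes and is at most $2Ra^2$. Integrate over $\Omega$. ∎

The next lemma is a variant of the saturation theorem of [4], with accuracy required only on a subset. Its rectangle argument is familiar from sublevel set estimates; see Carbery, Christ and Wright [3].

**Lemma 3.5:** (counting cells) *Let $\Omega$ be a sufficiently small ball centered at a curved state, and let $\gamma>0$. If $E=\{y\in\Omega:|\mu(y)-g(y)|\le h\}$ has measure at least $\gamma$, then $K\ge c_\gamma h^{-(n+1)/2}$.*

*Proof:* Intersect the Voronoi cells with $\Omega$. The cells in which $E$ has density at least $\gamma/(2|\Omega|)$ have total volume at least $\gamma/2$. It suffices to show that each such cell $Z$ has volume $O(h^{(n+1)/2})$.

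By John's ellipsoid theorem, $Z$ lies in a rectangular box whose volume and diameter are at most a dimensional constant times those of $Z$. Use orthonormal coordinates along its sides, which have lengths $a_1,\dots,a_n$. The set $E\cap Z$ has density at least some $\gamma'=\gamma'(n,\gamma,\Omega)>0$ in the box, and $g$ varies by at most $2h$ on it.

Some line in direction $i$ contains three points of $E\cap Z$ with gaps at least $\gamma'a_i/3$. For $i\ne j$, some plane section in directions $i,j$ has density at least $\gamma'$. By two applications of the Cauchy–Schwarz inequality, a random axis-parallel rectangle in that section has all four corners in $E\cap Z$ with probability at least $\gamma'^4$. One such rectangle therefore has sides at least $\gamma'^4a_i/5$ and $\gamma'^4a_j/5$.

The mean value theorem for divided differences now gives points $y_i,y_{ij}$ of the box with

$$|\partial_ig(y_i)|\le\frac{Ch}{a_i},\qquad|\partial_i\partial_jg(y_{ij})|\le\frac{Ch}{a_ia_j}\qquad(1\le i,j\le n).$$

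Form the matrix in (5) from these numbers. The determinant in (5) is invariant under orthogonal changes of coordinates. So, for $\Omega$ small independently of $\gamma$, the new determinant has modulus at least $c$. Multiply row $i$ and column $i$ by $a_i$, for each $i\le n$. All entries become $O(h)$, and thus $c\prod a_i^2\le Ch^{n+1}$. ∎

*Proof of Theorem 3.1:* Put $h=\sqrt\varepsilon$. Take $\Omega$ as in Lemma 3.5, at positive distance from $N$, with $|g|<1$ and $|\dot q(0)|\ge c$ on it. Choose a ball $B\subset X$ and $t_0>0$ such that $\Phi_t(B)$ stays in a compact subset of the interior of $\Omega$ for $t\le t_0$.

In case (a) take $\Delta_k=0$. In case (b) take the $\Delta_k$ independent and uniform in the ball of radius $\lambda_0h$. Lemma 2.2(a) applies to every realization. In particular, for $x_0\in B$ the table is in use throughout $[0,t_0]$.

On an interval of length $l$ in $[0,t_0]$, the squared $L^2$ distance from $t\mapsto g(\Phi_tx_0)$ to any constant is at least $cl^3$. The sampling times cut $[0,t_0]$ into at most $1+t_0/\tau$ intervals. Hence $c(1+t_0/\tau)^{-2}\le Ch^2$, and so $\tau\le Ch$.

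Average the integral estimate of Lemma 2.2(a) over $x_0\in B$ and over the errors. For some $t\le t_0$, the mean of $|u(t)-g(\Phi_tx_0)|^2$ is $O(h^2)$. Put $y=\Phi_tx_0$, $k=\lfloor t/\tau\rfloor$ and $y'=x(k\tau)+\Delta_k$, so that $u(t)=\mu(y')$. By Markov's inequality there is a set $Y\subset\Phi_t(B)$, with $|Y|\ge c$, such that for every $y\in Y$,

$$|y'-y|\le Ch\quad\text{and}\quad|\mu(y')-g(y)|\le Ch \tag{6}$$

with probability at least $1/2$.

Let $E=\{z\in\Omega:|\mu(z)-g(z)|\le Lh\}$, where $L$ is a large constant. We show that $|E|\ge c$.

In case (a), Lemma 3.4 and Markov's inequality give $|s(y')-s(y)|\le C'h$ on at least half of $Y$. Since $\mu=u^*\circ s$ and $u^*$ is Lipschitz on $S$, (6) places this half in $E$.

In case (b), (6) shows that $y'$ lies in $E$, within distance $Ch$ of $y$, with probability at least $1/2$. Since $\Delta_k$ is independent of $x(k\tau)$, the density of $y'$ is $O(h^{-n})$. Thus $E$ meets the ball of radius $Ch$ around each $y\in Y$ in measure at least $ch^n$. Integration over $Y$ gives $|E|\ge c$.

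Lemma 3.5, with $Lh$ in place of $h$, completes the proof. ∎

## IV. Algorithms

### A. Exact tables

*Proof of Theorem 3.2:* By Lemma 2.3, $\Gamma$ has compact neighborhoods $O\subset\operatorname{int}O'$ consisting of regular states. On $O'$ we have $|\nabla g|\ge c$, and the field $\xi=\nabla g/|\nabla g|$ is Lipschitz. Since $g$ increases at rate at least $c$ along $\xi$, the integral curve through a point of $O$ reaches $\partial O'$ in both directions within bounded length. The table is built as follows.

1. Choose a point of $O$ at distance more than $\sqrt h$ from all curves drawn so far. Draw its integral curve in both directions up to $\partial O'$. Repeat while possible.
2. Place sites along each curve at arclength spacing $h$, and store $u^*$ at them.

Let $l=\operatorname{dist}(O,\partial O')/4$, and consider the arcs of length $2l$ centered at the chosen points. They are $c\sqrt h$-separated. Otherwise, flowing two nearby points for length at most $l$ would put the later chosen point within $\sqrt h$ of the earlier curve. Each arc has diameter at least $c$, because $g$ increases along it. The arcs therefore have disjoint neighborhoods of volume at least $ch^{(n-1)/2}$. So there are $O(h^{-(n-1)/2})$ curves and $O(h^{-(n+1)/2})$ sites.

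Let $y$ be within $h$ of $O$, and put $s=s(y)$. Then $|y-s|\le2\sqrt h$, so $s$ has two neighboring sites $s_\pm=s\pm h\xi(s)+O(h^2)$. From $|y-s|\le|y-s_\pm|$ we get $2(y-s)^T(s_\pm-s)\le h^2$, and hence $|(y-s)^T\xi(s)|\le Ch$. Therefore

$$|g(y)-g(s)|\le|\nabla g(s)^T(y-s)|+C|y-s|^2\le Ch.$$

Take $\tau=h$ and $|\Delta_k|\le h$. By (3), $D(g(x),u)\le Ch^2$ while the state is in $O$. Apply Lemma 2.2(b) with $h=c\sqrt\varepsilon$. ∎

### B. An automaton for the optimal control

Let $O\subset\operatorname{dom}V$ be a neighborhood of $\Gamma$ that is a finite union of closed cubes.

We use the parametrization theorem of Yomdin and Gromov, in the form given by Pila and Wilkie [11, Theorem 2.3]. For every $r$, a bounded $n$-dimensional set definable in an o-minimal expansion of the real field is the union of the images of finitely many $C^r$ maps on $(0,1)^n$ whose derivatives up to order $r$ are bounded. The structure $\mathbb R_{\rm an}$, generated by analytic functions restricted to compact boxes, is o-minimal; see van den Dries [6].

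**Lemma 4.1:** (definability) *The graph of $u^*$ over $O$ is definable in $\mathbb R_{\rm an}$.*

*Proof:* We first bound the number of switchings. General bounds of this kind are due to Sussmann [13]; here a classical disconjugacy argument suffices.

Put $z=(x,p,1)\in\mathbb R^m$, where $m=2n+1$, and $f=b^Tp-1=\ell^Tz$. Since $\sigma(b^Tp)=1+\alpha(t)f$ with $\alpha(t)\in[0,1]$ measurable, (2) reads $\dot z=Mz+\alpha(t)f\,\tilde b$ with constant $M$ and $\tilde b$. Let $s^m+a_1s^{m-1}+\dots+a_m$ be the characteristic polynomial of $M$, and set

$$Z_1=f,\qquad Z_{i+1}=\ell^T(M^i+a_1M^{i-1}+\dots+a_iI)z.$$

Then $Z_{m+1}=0$, and $\dot Z_i=Z_{i+1}+\beta_i(t)Z_1$ with uniformly bounded $\beta_i$. Write this as $\dot Z=G(t)Z$.

On an interval of small fixed length, the fundamental matrix stays close to $I$. It therefore factors as $LU$, with $L$ unit lower triangular, $U$ upper triangular, and both Lipschitz in $t$. In the identity

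$$\dot UU^{-1}=L^{-1}GL-L^{-1}\dot L,$$

the left side is upper triangular, while the right side has ones on the superdiagonal and zeros above it. Thus $Y=L^{-1}Z$ satisfies $\dot Y_i=d_i(t)Y_i+Y_{i+1}$, with $Y_1=f$ and $Y_{m+1}=0$. If $f$ has $m$ zeros in the interval, Rolle's theorem applied to $e^{-\int d_i}Y_i$ gives a zero of every $Y_i$. Then $Y_m,\dots,Y_1$ vanish identically, in turn. The same argument applies to $b^Tp+1$.

Choose $T$ with $\Phi_T(O)\subset N$. On $[0,T]$, every solution of (2) is thus a concatenation of a bounded number of arcs of three affine systems. A pair $(x,v)$ with $x\in O$ lies on the graph exactly when there exist $p$ and such a concatenation from $(x,p)$ for which:

- $v=\sigma(b^Tp)$;
- each arc obeys its defining inequality, $b^Tp\ge1$, $|b^Tp|\le1$ or $b^Tp\le-1$;
- the endpoint is $(y,-Py)$ for some $y\in N$.

This is a first-order formula in matrix exponentials restricted to $[0,T]$. ∎

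By an *automaton* we mean a finite set of states in which each state requests one coordinate of $x$ and has a successor for each real number received as an answer. The successor rule is arbitrary. Fix any orthonormal coordinates.

**Lemma 4.2:** (computing with little memory) *Let $0<\eta<1/2$. There is a constant $C_1$ such that, for small $h$, some automaton has the following properties.*

(a) *Its states are pairs $(a,\omega)$. The register $a$ is an integer with $|a|\le h^{-1}+C_1$, and $\omega$ takes at most $h^{-\eta}$ values.*

(b) *Let $x^0,x^1,\ldots\in O$ satisfy $|x^{k+1}-x^k|\le h^{3/2}$, and let the answer at step $k$ be within $h/10$ of the requested coordinate of $x^k$. From any initial state, $|ha-u^*(x^k)|\le C_1h$ after each step $k\ge h^{-\eta}$.*

*Proof:* Fix an integer $r>2n/\eta$ and parametrize the graph by $C^r$ maps. Cut their domains into cubes of side comparable to $h^{1/r}$. On each cube take the Taylor polynomial of degree $r-1$, rescale the cube to $[0,1]^n$, and round the coefficients to multiples of $h$. This gives $O(h^{-n/r})$ polynomial maps

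$$\pi_l=(\pi_l^x,\pi_l^u):[0,1]^n\to\mathbb R^n\times\mathbb R$$

with integer coefficients of size $O(1/h)$. The union of the images of the maps $h\pi_l$ is within Hausdorff distance $C_0h$ of the graph in the maximum norm, for a fixed integer $C_0$.

For $z\in\mathbb Z^n$ and $a\in\mathbb Z$, consider the test

$$\mathcal T(z,a):\qquad\exists\,l,\ \exists\,\theta\in[0,1]^n:\quad|\pi_l^x(\theta)-z|_\infty\le C_0+2,\quad\pi_l^u(\theta)\ge a.$$

Suppose that $x\in O$ and $|hz-x|_\infty\le2h$. Since $u^*$ is Lipschitz on $O$, the largest integer $a^*(z)$ passing the test exists and satisfies

$$|ha^*(z)-u^*(x)|\le C_1h \tag{7}$$

for a fixed integer $C_1$.

*Reading a moving state.* The automaton works in cycles of a fixed length, at most $h^{-\eta}/2$. A counter in $\omega$ marks the start of a cycle, when the rest of $\omega$ is cleared. The cycle first requests each coordinate. If the answer for coordinate $i$ is $y$, put $z_i=\lfloor y/h\rfloor$. Only $z_i$ modulo $3$ is stored.

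A later answer $y'$ for that coordinate in the same cycle has $|y'-y|<h$. Together with the stored residue it determines $z_i$. So any binary digit of the fixed vector $z$ can be read in one step. Also, $|hz-x^k|_\infty\le2h$ throughout this cycle and the next.

*Performing a test.* Put $\Lambda=\log(1/h)$. Apply the Tarski–Seidenberg theorem once, treating the coefficients of $\pi_l$ as variables. For each $l$ and $a$, the test becomes a Boolean combination of boundedly many sign conditions on integer polynomials in $z$. These have bounded degree and coefficients with $O(\Lambda)$ digits.

Shift $z$ to make it nonnegative, and expand it and the coefficients in binary. Each polynomial becomes a sum of $\Lambda^{O(1)}$ terms. Each term is $\pm2^j$, with $j=O(\Lambda)$, times a product of boundedly many digits of $z$.

Add the terms in order of increasing $j$, keeping the running sum in units of $2^j$. When $j$ increases by one, halve the sum, round down, and remember whether a nonzero remainder has ever been discarded. The running sum is bounded by $\Lambda^{O(1)}$. Its final value and the remembered bit determine the sign. Running through all $l$, a test takes $h^{-n/r}\Lambda^{O(1)}$ steps and as many auxiliary states. It does not alter the register.

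*Updating the register.* The cycle performs $\mathcal T(z,a+j)$ for $|j|\le2C_1+1$. If the results show that $|a^*(z)-a|\le2C_1$, it writes $a^*(z)$ into the register in one step. Otherwise it finds $a^*(z)$ by binary search in the register itself, using $O(\Lambda)$ tests. Any write outside the allowed range is truncated.

Including the counter, $\omega$ takes $h^{-2n/r}\Lambda^{O(1)}\le h^{-\eta}$ values, and the cycle length is as stated. The first complete cycle ends with $a=a^*(z)$. By (7), the values of $a^*$ in consecutive cycles differ by at most $2C_1$, so binary search is never used again. From then on the register holds $a^*$ for the current or the previous cycle, and (b) follows from (7). ∎

### C. Running the automaton in the plant

*Proof of Theorem 3.3:* We may assume $\eta<1/2$. The matrix $A^T$ has an invariant subspace of dimension $d$, where $d=1$ if $A$ has a real eigenvalue and $d=2$ otherwise. By controllability, $b$ is not orthogonal to it. Choose orthonormal coordinates in which it is spanned by $e_1,\dots,e_d$ and $b_1\ne0$.

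Put $\tau=h^{2+\eta}$. Holding an input $v$ for one period gives

$$x_1^+=\alpha x_1+\alpha'x_2+\beta v, \tag{8}$$

where $\alpha=1+O(\tau)$, $\alpha'=O(\tau)$ and $|\beta|\ge c\tau$. If $d=1$, then $\alpha'=0$.

*Permitted inputs.* Take the automaton of Lemma 4.2. Call a state *extreme* if its register has $|ha|\ge1-C_1h$. Let $I(a)$ consist of the $v\in[-1,1]$ with $|v-\operatorname{sign}a|\le h^2$ in the extreme case, and with $|v-ha|\le h$ otherwise. For $x\in O$,

$$|ha-u^*(x)|\le C_1h,\quad v\in I(a)\quad\Longrightarrow\quad D(g(x),v)\le Ch^2. \tag{9}$$

Indeed, if $|g(x)|<1$, then $D=\frac12(v-u^*(x))^2$. Otherwise $a$ is extreme, $|v-u^*(x)|\le h^2$, and (9) follows because $D$ is locally Lipschitz.

*Memory.* Divide the $x_1$ axis into *blocks* $[jw,(j+1)w)$, where $w=c_2h^{4+2\eta}$. Label block $j$ with an automaton state $m_j$. The even blocks run periodically through all $O(h^{-1-\eta})$ states, and the odd blocks through the $O(h^{-\eta})$ extreme states. For small $c_2$ this ensures the following property.

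(M) For each state $m$, with register $a$, every translate of the interval $\beta I(a)$ contains a whole block labelled $m$.

*Sites.* Let $R=1+\max_O|x|$, $\nu=w/(1000R)$ and $\delta=c_3\nu h$, with $c_3$ small. For each $j$ with $|jw|\le R+1$, let $i$ be the coordinate requested by $m_j$, and introduce two kinds of points.

- The *aiming points* are $\theta e_1$, for $\theta\in\delta\mathbb Z\cap[(j+0.1)w,(j+0.9)w]$. The first and last are called *outer*, the others *inner*.
- The *reading points* are $jwe_1+\theta(e_1+\nu e_i)$, for $\theta\in\delta\mathbb Z$ with $|\theta|\le w/100$, if $i>d$. If $i\le d$, the only reading point is $jwe_1$.

If $d=1$, these points are the sites. If $d=2$, translate each along $e_2$ by all multiples of $\delta/\tau$ in $[-R-1,R+1]$. In that case the nearest site is found by choosing the point and the multiple independently, since the points lie in $e_2^\perp$. The number of sites is

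$$O(1/\delta)=O(h^{-5-2\eta})\ \text{ if }d=1,\qquad O(\tau/\delta^2)=O(h^{-8-3\eta})\ \text{ if }d=2. \tag{10}$$

*Values.* Write $s^{(1)},s^{(2)}$ for the first two coordinates of a site. A reading site of block $j$ carries an *answer*. This is $(1+\nu^2)\theta/\nu$ if $i>d$, it is $jw$ if $i=1$, and it is $s^{(2)}$ if $i=d=2$. Each site of block $j$ is assigned an estimate $\hat x_1$, a label $m$ and a target:

| Site | $\hat x_1$ | Label $m$ | Target in a block labelled $m$ |
|---|---|---|---|
| inner aiming | $s^{(1)}$ | $m_j$ | left endpoint |
| outer aiming | $s^{(1)}$ | $m_j$ | midpoint |
| reading | $jw$ | successor of $m_j$ for the answer | midpoint |

Let $a$ be the register of $m$. By (M), there is $v\in I(a)$ for which $\alpha\hat x_1+\alpha's^{(2)}+\beta v$ is such a target. Store this $v$.

*The closed loop.* Suppose that the state stays in $O$ and each measurement $y$ satisfies $|y-x|\le\delta$. If $d=2$, the selected site has $|s^{(2)}-x_2|\le\delta/\tau$. In both cases, (8) gives

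$$x_1^+-\text{target}=\alpha(x_1-\hat x_1)+O(\delta), \tag{11}$$

with a constant independent of $c_3$. Moreover, the squared distance from $y$ to any aiming or reading point $s$ is

$$(y_1-s^{(1)})^2+\sum_{k\ge2}y_k^2,\quad\text{up to an error of at most }10^{-4}w^2. \tag{12}$$

Some aiming point has $|y_1-s^{(1)}|\le0.1w+\delta$. By (12), the selected site therefore has $|y_1-s^{(1)}|\le0.11w$, and so $|x_1-\hat x_1|\le0.13w$. Three facts follow.

(i) *After a reading site or an outer aiming site, the next site is an inner aiming site of the target block.* By (11), the next $y_1$ is within $0.15w$ of the midpoint. The next $s^{(1)}$ is then within $0.26w$ of it.

(ii) *After an inner aiming site, the next site is a reading site of the target block.* Comparison with the two neighboring aiming points gives $|y_1-s^{(1)}|\le\delta/2$. By (11), the next $x_1$ and $y_1$ are within $C\delta$ of the left endpoint $jw$ of the target block. All points other than the reading points of that block have $|y_1-s^{(1)}|\ge0.09w$. By (12), they are farther from $y$ than $jwe_1$ is.

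(iii) *The answer at that reading site is within $h/10$ of the requested coordinate.* This is clear for $i\le d$. For $i>d$, the projection of $y$ onto the line of reading points has parameter

$$\theta^*=\frac{y_1-jw+\nu y_i}{1+\nu^2},\qquad|\theta^*|\le C\delta+\frac w{1000}.$$

The selected $\theta$ is thus within $\delta/2$ of $\theta^*$. The answer differs from $x_i$ by $O(\delta/\nu)=O(c_3h)$, which is at most $h/10$ for small $c_3$.

After at most one period, inner aiming sites and reading sites therefore alternate, and the labels form a run of the automaton. The plant moves by $O(\tau)\le h^{3/2}$ between readings, so Lemma 4.2(b) applies.

The first $O(h^{-\eta})$ periods last a total time $O(h^2)$, during which $D$ is bounded. Afterwards, every input lies in $I(a)$, where $a$ is the register after the latest reading. By (9), and because the plant has moved by only $O(\tau)$ since that reading, $D\le Ch^2$.

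Lemma 2.2(b) now bounds the excess cost by $Ch^2$. Take $h=c\sqrt\varepsilon$. Then $\varepsilon^3\le\delta$ for small $\varepsilon$. Since $\eta$ can be taken arbitrarily small, (10) gives the stated sizes. ∎

## V. Examples

### A. Planar systems

**Example 5.1:** (curved states in the plane) *If $n=2$ and $F$ is not a left eigenvector of $A_c=A+bF$, then a curved state exists.*

Choose $x_c$ with $Fx_c=1$ and $FA_cx_c=0$. The function $Fe^{A_ct}x_c$ solves a damped second-order equation. It has a nondegenerate maximum at $0$ and has modulus less than $1$ for $t>0$. Put $\bar x=e^{-A_ct_1}x_c$, with $t_1>0$ small. Then $|F\bar x|<1$, $FA_c\bar x\ne0$, and the linear feedback is admissible, hence optimal, from $\bar x$.

For states near $\bar x$, all contacts lie in a short interval around $t_1$ on which $\ddot q<0$. There are at most two, so $g$ is $C^1$ near $\bar x$ by Lemma 2.3(b).

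Let $m(x)$ be the maximum of $Fe^{A_ct}x$ over that interval. This function is smooth with nonzero gradient, and $\{m=1\}$ is the linear trajectory through $\bar x$. Where $m\le1$ we have $V=\frac12x^TPx$ and $g=Fx$. Where $m>1$, the unique unconstrained optimum is inadmissible. There $V>\frac12x^TPx$ and $\max q>1$, and concavity of $q$ makes the state regular.

Suppose that none of these states is curved. Then the level curves of $g$ are straight in $\{m>1\}$. They are $C^1$ and cross $\{m=1\}$ transversally, so they continue the lines $Fx=\text{const}$. Thus $g=Fx$ near $\bar x$. Along optimal trajectories there, $\zeta=\nabla V(x)-Px$ satisfies $\dot\zeta=-A^T\zeta$ and $b^T\zeta=0$. Controllability gives $\zeta=0$, which contradicts $V>\frac12x^TPx$ on $\{m>1\}$. ∎

This covers both numerical examples of [7]. Their closed-loop poles are the stable roots of $s^4+10$ for the double integrator and of $s^4+2$ for the unstable system, and none is real. For each, on a small ball around a curved state, the smallest exact tables with sites in a sufficiently large fixed compact subset of $\operatorname{dom}V$ have size of order $\varepsilon^{-3/4}$.

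### B. Every dimension

**Example 5.2:** (curved states for all $n$) *Let $A=-\operatorname{diag}(1,\dots,n)$, $b=\kappa\mathbf 1$ and $Q=-2A/\kappa$, where $\mathbf 1=(1,\dots,1)^T$. For small $\kappa>0$ a curved state exists.*

The substitution $p=r-x/\kappa$ turns (2) into

$$\dot x=Ax+\kappa\mathbf 1\sigma(q),\qquad\dot r=-Ar+\mathbf 1\sigma(q),\qquad q=\mathbf 1^T(\kappa r-x). \tag{13}$$

This system also makes sense at $\kappa=0$. There $q(t)=\ell_t^Tx_0$, with $\ell_t=-(e^{-t},\dots,e^{-nt})^T$, and the decaying solution has

$$r(0)=-\int_0^\infty e^{At}\mathbf 1\,\sigma(\ell_t^Tx_0)\,dt.$$

Let $J=2\lfloor n/2\rfloor$ and $0<t_1<\dots<t_J<\log2$. Choose $\bar x$ so that

$$\ell_t^T\bar x=1-\prod_{j=1}^J\big(1-e^{t_j-t}\big).$$

This is possible because the right side is a polynomial in $e^{-t}$ of degree at most $n$ with no constant term. Each factor has modulus less than $1$ for $t\ge0$, so $q>0$. The contacts are exactly the $t_j$, and $\dot q(t_j)\ne0$. Since $J$ is even, $q(0)<1$. The critical points of the polynomial lie between the numbers $e^{-t_j}$, so $\dot q(0)\ne0$.

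Near the origin, (13) is linear and hyperbolic, with a stable subspace $r=S_\kappa x$ that is analytic in $\kappa$ near $0$. Fix a large $T$. By transversality, the time-$T$ map is analytic in $(x_0,r(0),\kappa)$ near the solution just described. At $\kappa=0$, the derivative of $r(T)-S_\kappa x(T)$ with respect to $r(0)$ is $e^{-AT}$. The implicit function theorem thus gives decaying solutions with $r(0)$ analytic in $(x_0,\kappa)$. For small $\kappa>0$ and $x$ near $\bar x$, it follows that

$$g(x)=\ell_0^Tx+\kappa f(x,\kappa),\qquad f(x,0)=-\int_0^\infty k(t)\,\sigma(\ell_t^Tx)\,dt,$$

where $f$ is analytic and $k(t)=\sum_{i=1}^ne^{-it}>0$. Differentiating twice,

$$\nabla_x^2f(\bar x,0)=\sum_{j=1}^J\frac{k(t_j)}{|\dot q(t_j)|}\,\ell_{t_j}\ell_{t_j}^T.$$

Since $J+1\ge n$, the Vandermonde vectors $\ell_0,\ell_{t_1},\dots,\ell_{t_J}$ span $\mathbb R^n$. The matrix above is therefore positive definite on $\ell_0^\perp$. For small $\kappa>0$, $\nabla^2g(\bar x)$ is then positive definite on $\nabla g(\bar x)^\perp$, which gives (5). The other conditions persist by continuity. ∎

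In this example $\operatorname{dom}V=\mathbb R^n$. Let $X$ be a small ball around $\bar x$, and confine all sites to one large fixed ball. The smallest exact $(\varepsilon,0)$-optimal tables have size of order $\varepsilon^{-(n+1)/4}$, while $O(\varepsilon^{-5/2-\eta})$ entries suffice with other values. For $n\ge10$, storing the optimal controls thus costs a power of $1/\varepsilon$, with an exponent that grows linearly in $n$. The best exponent for arbitrary tables without measurement errors remains open.
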